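\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{{\bm e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\title[Tensor Recovery from Nearly Minimal Samples]{Tensor Recovery in Ising Models from a Nearly Minimal Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $k$-tensor Ising model describes $p$ binary variables that interact in groups of $k$. Let $N=\binom{p-1}{k-1}$ and let $d$ be the maximum degree. Under a dependency and an incoherence condition, Liu, Mukherjee and Biswas showed that $n=\Omega((k!)^8d^3\log N)$ samples identify the hyperedges whose weights exceed a multiple of $\sqrt{d\log N/n}$. We prove that under the same conditions, $\beta^{-2}\log N\cdot\mathrm{polylog}(n)$ samples determine the whole signed support, where $\beta$ is the smallest weight. This bound holds uniformly in $k$ and $d$ when the normalized constants in the conditions are fixed, and it is optimal up to the last factor. The estimator is not efficient, and we give two polynomial-time procedures as well. One needs $O(((k!)^4d^2)\log N)$ samples and removes the factor $\sqrt d$ from the minimum weight condition. The other, for fixed $k$, needs $O(d\log N)$ samples and no minimum weight, and finds every hyperedge above a multiple of $\sqrt{\log N/n}+d\log N/n$. This threshold is minimax optimal for $d\le p^{1/3}$.
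\end{abstract}

\maketitle

\section{Introduction}

Structure learning asks which interactions are present in a graphical model, given independent samples from it. For the pairwise Ising model, Ravikumar, Wainwright and Lafferty \cite{RWL} proved that node-wise $\ell_1$-penalized logistic regression succeeds with $\Omega(d^3\log p)$ samples, under two conditions on the Fisher information. Liu, Mukherjee and Biswas \cite{LMB} extended this to interactions of order $k$, where $k$ may grow with $n$. Their Theorem 1 is our starting point. The exponent $3$ drops to $2$ when the conditions are imposed on the sample instead of the population \cite{RWL,LMB,LSRC}.

A second line of work replaces these conditions by a bound on the width, the largest $\ell_1$ norm of the weights at a node \cite{VMLC,KM,HKM,VML,LM}. The resulting sample sizes are exponential in the width, as they must be in general \cite{SW}. The conditions of \cite{LMB} allow a width of order $\sqrt d$, so on that class these bounds are not polynomial in $d$. Gaitonde and Mossel \cite{GM} treat pairwise models whose local fields are only typically bounded. Chandrasekaran and Klivans \cite{CK} treat models of any order with random weights, at the cost of a factor $\exp(O(\sqrt{\log p}))$. For Gaussian graphical models, Ren, Sun, Zhang and Zhou \cite{RSZZ} found the optimal entrywise rate $\sqrt{\log p/n}+d\log p/n$. We know of no earlier work that determines the sample size needed under the conditions of \cite{LMB}.

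\subsection{The Tensor Recovery Problem}
Let $p\ge4$ and $2\le k\le p-1$. A symmetric $k$-tensor $\bm J$ with zero diagonals defines the law
$$\p(x)\propto\exp\Big(\sum_{r_1,\dots,r_k}J_{r_1,\dots,r_k}x_{r_1}\cdots x_{r_k}\Big)=\exp\Big(\sum_{\be}\theta_\be x^\be\Big),\qquad x\in\{\pm1\}^p .$$
Here $\be$ runs over the $k$-subsets of $[p]$, $x^\be=\prod_{r\in\be}x_r$, and $\theta_\be=k!J_\be$ is the \emph{weight} of $\be$. Let $E=\{\be:\theta_\be\ne0\}$, and suppose that each node lies in at most $d$ hyperedges, $1\le d\le N$. We observe $n$ independent samples, and write
$$N=\binom{p-1}{k-1},\qquad \lambda=\sqrt{\frac{\log N}{n}} .$$
Note that $N\ge3$, $p\le N+1$ and $N\le\binom pk\le N^2$.

\emph{Exact recovery} means returning $\sgn(\bm J)$. \emph{Recovery at level $\tau$} means returning a set $\widehat E$ with $\{\be:|\theta_\be|\ge\tau\}\subseteq\widehat E\subseteq E$, with correct signs on the first set. It allows arbitrarily weak hyperedges, and it is the guarantee in Theorem 1 of \cite{LMB}.

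For a node $r$, put $y=X_r$, $z_r=(X^{\be\setminus r})_{\be\ni r}\in\{\pm1\}^N$, $\theta_r=(\theta_\be)_{\be\ni r}$ and $h_r=\theta_r\cdot z_r$. We drop the subscript when $r$ is fixed. Then $\p(y\mid z)=e^{yh}/(2\cosh h)$.

\subsection{Assumptions}
Let $S$ be the support of $\theta_r$. Put $w=\sech^2h$, $F=\E[wzz^\top]$ and $|\delta|_F=(\delta^\top F\delta)^{1/2}$. Both conditions below refer to every node.

\begin{assumption}[Dependency]\label{A1}
For some $0<c\le1\le D$, we have $\Lambda_{\min}(F_{SS})\ge c$ and $\Lambda_{\max}(\E zz^\top)\le D$.
\end{assumption}

\begin{assumption}[Incoherence]\label{A2}
For some $\alpha\in(0,1]$, every row of $A=F_{S^cS}F_{SS}^{-1}$ has $\ell_1$ norm at most $1-\alpha$.
\end{assumption}

The Fisher matrix of \cite{LMB} is $(k!)^2F$. These are therefore the assumptions of that paper, with $c=C_{\min}/(k!)^2$ and $D=D_{\max}$. In our notation its theorem gives recovery at a level of order $\sqrt d\,\lambda/c$ from $\Omega((k!)^8d^3\log N)$ samples. If all weights have size at least $\beta$, it gives exact recovery from order $(d^3+d\beta^{-2})\log N$ samples, apart from the factorials and the constants $c,D,\alpha$.

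\subsection{Organization}
Section \ref{res} states the results and outlines the main argument. Section \ref{prf} contains the proofs, and Section \ref{dis} lists what remains open. The technical lemmas are proved in the appendix.

\section{Theoretical Results}\label{res}

Our main result removes both the term $d^3$ and the factor $d$ in front of $\beta^{-2}$.

\begin{theorem}\label{T1}
There is an absolute constant $C_0$ with the following property. Suppose that Assumptions \ref{A1} and \ref{A2} hold, that $|\theta_\be|\ge\beta$ for all $\be\in E$, and that
$$n\ge \mathcal K^{C_0}\,\frac{\log N}{\beta^2},\qquad\text{where }\ \mathcal K=\frac{2D\log(3n)}{c\alpha}.$$
Then a randomized estimator, which depends on $(c,D,\alpha,\beta)$, returns $\sgn(\bm J)$ with probability at least $1-1/N$.
\end{theorem}

When $\beta\asymp d^{-1/2}$, the largest order that Assumption \ref{A1} allows at a node of degree $d$, this lowers the exponent of $d$ from $3$ to $1$.

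The estimator of Theorem \ref{T1} searches over all supports. The next procedure solves only convex programs. Let $\hE$ denote a sample average, and put $\ell(v)=\hE[\log\cosh(v\cdot z)-y\,v\cdot z]$. Starting from $I=\emptyset$, solve
\begin{equation}\label{lasso}
\min_{v\in\R^N}\ \ell(v)+\mu\|v_{I^c}\|_1,\qquad\mu=100\lambda/\alpha,
\end{equation}
add the support of the solution to $I$, and repeat until $I$ stops growing. Let $\widehat\theta_r$ be the last solution. The first step is the estimator of \cite{LMB}, and the iteration is a form of multi-stage convex relaxation \cite{Zh}.

\begin{theorem}\label{T2}
There is an absolute constant $C$ with the following property. Suppose that $\Lambda_{\min}(F_{SS})\ge c$ at every node, that Assumption \ref{A2} holds, and that $n\ge Cc^{-2}\alpha^{-4}d^2\log N$. Let $d_r'$ be the number of hyperedges at $r$ with $|\theta_\be|\le C\lambda/(c\alpha)$. With probability at least $1-1/N$, for every $r$ the procedure stops within $d+1$ steps, $\widehat\theta_r$ is supported in $S$, and
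$$\|\widehat\theta_r-\theta_r\|_\infty\le \frac{C\lambda}{c\alpha}\sqrt{1+d_r'} .$$
In particular, recovery is exact if all weights exceed $C\lambda/(c\alpha)$ in size.
\end{theorem}

For fixed $C_{\min}$ and $\alpha$ the sample size here is of order $(k!)^4d^2\log N$, and $D_{\max}$ plays no role. When $k$ is fixed, we can also find the best level in the presence of weak hyperedges. Incoherence is not needed for this.

\begin{theorem}\label{T3}
Suppose that Assumption \ref{A1} holds. There is $K=K(k,c,D)$ such that for $n\ge Kd\log N$, an estimator depending on $(c,D,d)$ satisfies
\begin{equation}\label{rate}
\max_\be|\widehat\theta_\be-\theta_\be|\le K(\lambda+d\lambda^2)
\end{equation}
with probability at least $1-1/N$. The estimator can be computed in time polynomial in $n$ and $N$ in each of the following cases:

\noindent(a) Assumption \ref{A2} holds, in which case $K$ and the estimator also depend on $\alpha$;

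\noindent(b) $n\ge Kd^2\log(2d)\log N$.
\end{theorem}

Keeping the entries that exceed the bound \eqref{rate} in size gives recovery at level $3K(\lambda+d\lambda^2)$. In the range $n=\Omega(d^3\log N)$ of \cite{LMB}, this level is $O(\lambda)$.

For the lower bounds, let $\mathcal M_d$ be the class of models of degree at most $d$ that satisfy both assumptions with $c=\alpha=1/2$ and $D=2$.

\begin{theorem}\label{T4}
(a) Let $\beta\le1/2$ and $n\le\log N/(2\beta^2)$. For any $k$, every procedure fails to recover at level $\beta$ with probability at least $1/4$, on some model in $\mathcal M_1$ whose nonzero weights equal $\beta$.

\noindent(b) For each $k$ there are $\kappa_k>0$ and $p_k$ such that the following holds for $p\ge p_k$ and $d\le p^{1/3}$. Every procedure fails to recover at level $\kappa_k\min\{1,\lambda+d\lambda^2\}$ with probability at least $1/4$, on some model in $\mathcal M_d$.
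\end{theorem}

Thus Theorem \ref{T1} is optimal up to a power of $\log n$, and Theorem \ref{T3} is optimal up to a constant. The two goals also have different costs. For $\tau\asymp d^{-1/2}$, recovery at level $\tau$ needs order $d^{3/2}\log N$ samples. If no hyperedge is weaker than $\tau$, then nearly $d\log N$ samples suffice.

\subsection{Sketch of Proof}
Even if $S$ is known, an estimate of $\theta$ has squared error of order $d/n$. Since the logistic link is nonlinear, this error can bias a single coordinate of the score by $d/n$. In the setting of Theorem \ref{T1} that may be far larger than $\beta$.

We remove this bias by symmetry. The interaction screening score of \cite{VMLC} satisfies
\begin{equation}\label{odd}
\E[ye^{-yu}\mid z]=-\sinh(u-h)/\cosh h,
\end{equation}
which is odd in the error $u-h$. We pass the score through a random channel whose output law depends only on the mean of its input, a device familiar from local privacy \cite{DJW}. The error of a gradient iteration started at $\theta$ is then, in law, an odd Lipschitz function of Gaussian variables. It therefore has no bias, and the gradients along the way are small in every coordinate. We show that two such trajectories must approach each other, and that incoherence forces their supports to agree. As $h$ is unbounded, the score has to be localized with a pilot estimate, which we improve over $O(\log n)$ rounds.

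\section{Proofs of the Main Results}\label{prf}

We use the inequalities of Hoeffding and Bernstein, and Gaussian concentration for Lipschitz functions, as in \cite{BLM}. The letter $C$ denotes absolute constants. Put
$$G(u)=(1+|u|)e^{-|u|},\qquad\psi(u)=e^{-u}G(u).$$
So $\psi(u)=1-u$ for $u\le0$, and $\psi(u)=(1+u)e^{-2u}$ for $u\ge0$. Differentiation gives
\begin{equation}\label{psi}
e^{-2u_+}\le-\psi'(u)\le1,\quad \psi(u)\ge e^{-2u_+},\quad|(\log\psi)'|\le2,\quad|(\log G)'|\le1 .
\end{equation}

\subsection{Some Technical Lemmas}
The first lemma contains a version of the fact that incoherence implies compatibility \cite{vdGB}.

\begin{lem}\label{L1}
Put $\Pi\delta=\delta_S+A^\top\delta_{S^c}$. Under Assumption \ref{A1}, $\|\theta\|_2\le c^{-1/2}$ and $\|\Pi\delta\|_2\le c^{-1/2}|\delta|_F\le\sqrt{D/c}\,\|\delta\|_2$. If Assumption \ref{A2} also holds, then for $I\subseteq S$,
\begin{equation}\label{nsp}
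\|\delta_I\|_1\le(1-\alpha)\|\delta_{S^c}\|_1+\sqrt{|I|/c}\;|\delta|_F .
\end{equation}
\end{lem}

\begin{lem}\label{L2}
Let $Y_1,\dots,Y_m\in[0,M]$ be adapted, with conditional means $\bar Y_i$ given the past. Each of the inequalities $\sum Y_i\le2\sum\bar Y_i+2ML$ and $\sum\bar Y_i\le2\sum Y_i+2ML$ fails with probability at most $e^{-L}$.
\end{lem}

The next lemma uses Maurey's sampling method, as in work on restricted isometries \cite{RV,HR}.

\begin{lem}\label{L3}
Take $m\ge2$ independent copies of a random vector $W\in[-1,1]^N$, and let $L\ge\log 2N$. With probability at least $1-e^{-L}$, for all $\delta\in\R^N$, each of $\E(\delta\cdot W)_+^2$ and $\hE(\delta\cdot W)_+^2$ is at most $C$ times the other plus $C\|\delta\|_1^2L\log^2(m)/m$.
\end{lem}

The last two lemmas are needed only for Theorem \ref{T3}. Both suppose Assumption \ref{A1} and $L\ge\log2N$. Write $\mathcal E_r(v)=\E(\tanh(v\cdot z_r)-\tanh h_r)^2$ and $\rho_0=\sqrt{d/c}$, so that $\|\theta_r\|_1\le\rho_0$.

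\begin{lem}\label{L4}
There is a function $R$ with $R(v)\ge\max\{\mathcal E(v)/4,\ |v-\theta|_F^2/8\}$ such that the following holds. Given $v^0$ and $\rho$ with $\|v^0-\theta\|_1\le\rho\le\rho_0$, a number $\mu\in[0,1]$ and $m\ge9\rho_0^2L$ fresh samples, one can compute in polynomial time a vector $\bar v$ such that, with probability at least $1-3e^{-L}$,
$$R(\bar v)/4+\mu(\|\bar v\|_1-\|\theta\|_1)\le12\rho\sqrt{L/m}.$$
\end{lem}

\begin{lem}\label{L5}
There is $K_*=K_*(k,c,D)$ such that the following holds. Given vectors $v_1,\dots,v_p$ with $\max_r\mathcal E_r(v_r)\le\varepsilon\le1/K_*$ and $m\ge32L$ fresh samples, one can compute in polynomial time numbers $\widehat\theta_\be$, each of which satisfies $|\widehat\theta_\be-\theta_\be|\le K_*(\sqrt{L/m}+\varepsilon)$ with probability at least $1-3e^{-L}$.
\end{lem}

Lemma \ref{L4} uses exponentiated gradients \cite{KW,KM} with the self-bounding argument for smooth losses \cite{SST}. Lemma \ref{L5} is a one-step correction in the spirit of \cite{ZZ,RSZZ}. Its use of typical rather than worst-case local fields follows \cite{GM,CK}.

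\subsection{Exact Recovery: Proof of Theorem \ref{T1}}
Fix a node. By Lemma \ref{L1} we may assume $\beta\le c^{-1/2}$, since otherwise $E$ is empty. The same lemma gives $|S|\le\bar d:=1/(c\beta^2)$. Put
$$\epsilon=\lambda/\beta\le\mathcal K^{-C_0/2},\qquad\text{so that}\qquad\lambda\le\sqrt{\bar d}\,\lambda=\epsilon/\sqrt c .$$
In this subsection, $a\lesssim b$ and $a=O(b)$ mean $|a|\le\mathcal K^Cb$ for an absolute $C$ that does not depend on $C_0$. We choose $C_0$ last. Each of the finitely many factors $O(\sqrt\epsilon)$ below can thus be made smaller than any fixed power of $1/\mathcal K$.

\medskip\noindent\emph{Step 1: the estimator.}
Let $C_1$ be a large absolute constant, fixed in \eqref{curv} below, and set
$$B=\log n,\quad\kappa=\frac1{2e^3(B+3)},\quad\eta=\frac1{2D},\quad K_0=C_1\sqrt B,\quad T=\Big\lceil\frac{100K_0^2B}{\eta c}\Big\rceil .$$
There are rounds $j=0,\dots,\lceil\log_2n\rceil$. Round $j$ has tolerance $\mu=\max\{2^{-j},\lambda^2\}$, so $\mu=1$ in the first round and $\mu=\lambda^2$ in the last. Each round uses fresh batches $t=0,\dots,T$. All batches have the same size $n_0$, taken as large as possible, so that $n\lesssim n_0$. Write $\hE_t$ for the average over batch $t$. Attach to each sample an independent uniform variable $U_i\in[0,1]$.

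For $|s|\le1/2$, let $\Phi(s,\cdot)$ be the quantile function of the density $(1+s\zeta)/2$ on $[-1,1]$. Thus $\zeta=\Phi(s,U)$ solves $(1+\zeta)/2-s(1-\zeta^2)/4=U$. Extend $\Phi$ continuously to all real $s$, with slope $1$ in $s$. For $|s|\le 1/2$ we have $\partial_s\Phi=(1-\zeta^2)/(2+2s\zeta)$, and $|\zeta|\le3/4$ if $U\in[\frac14,\frac34]$. Hence
\begin{equation}\label{Phi}
\begin{gathered}
\Phi(-s,1-U)=-\Phi(s,U),\qquad0\le\partial_U\Phi\le4,\qquad0\le\partial_s\Phi\le1,\\
\partial_s\Phi\ge1/7\quad\text{if }U\in[\tfrac14,\tfrac34].
\end{gathered}
\end{equation}

A round starts with a pilot $\tilde v\in\R^N$, which is $0$ in the first round. Let $\clip_a$ be the projection onto $[-a,a]$. For each sample $i$ of the round, put $\tilde h_i=\clip_{B+1}(\tilde v\cdot z_i)$ and
$$G_i(u)=G\big(u-\clip_2(u-\tilde h_i)\big),\quad s_i(u)=\kappa y_ie^{-y_iu}G_i(u),\quad\phi_i(u)=\Phi(s_i(u),U_i).$$
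The function $G_i$ does not depend on $y_i$, and it is constant on the window $|u-\tilde h_i|\le2$. With $b=\clip_2(u-\tilde h_i)$ we have
\begin{equation}\label{sform}
s_i(u)=\kappa y_ie^{-y_ib}\psi(y_i(u-b)).
\end{equation}
So $-s_i'$ equals $\kappa e^{-y_ib}\psi(y_i\tilde h_i)$ inside the window and $-\kappa e^{-y_ib}\psi'(y_i(u-b))$ outside it. By \eqref{psi}, for almost all $u$,
\begin{equation}\label{slope}
\kappa e^{-6}e^{-2(y_iu)_+}\le-s_i'(u)\le1 .
\end{equation}
In particular $\phi_i$ is nonincreasing and $1$-Lipschitz. Define the symmetric quantity
$$V_t(v,v')=\hE_t\big[(\phi(v\cdot z)-\phi(v'\cdot z))\,(v'-v)\cdot z\big]\ \ge\ \hE_t\big(\phi(v\cdot z)-\phi(v'\cdot z)\big)^2 .$$

A \emph{witness} consists of a set $S'$ with $|S'|\le\bar d$, vectors $v_0,\dots,v_{T+1}$ supported on $S'$ with $\|v_0\|_2\le c^{-1/2}$, and vectors $g_0,\dots,g_T\in\R^N$. We require the following for all $t\le T$, $v\in\R^N$ and $I\subseteq S'$, where $\delta=v-v_t$ and $f_t=g_t-\hE_t[\phi(v_t\cdot z)z]$:
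\begin{itemize}
\item[(W1)] $v_{t+1}=v_t+\eta(g_t)_{S'}$, $\ \|g_t\|_\infty\le\sqrt\epsilon\,\beta$, and all entries of $v_t$ on $S'$ have size at least $\beta/2$;
\item[(W2)] $\|\delta_I\|_1\le(1-\alpha/2)\|\delta_{S'^c}\|_1+K_0\sqrt{|I|\,V_t(v,v_t)/c}$;
\item[(W3)] $\|(f_t)_{S'}\|_2\le\sqrt{\epsilon\mu}$ and $|f_t\cdot\delta|\le\sqrt{\epsilon\mu}\,\big(\sqrt{V_t(v,v_t)}+\|\delta_{S'^c}\|_1/\sqrt{\bar d}\big)$.
\end{itemize}
These conditions involve only observed quantities. They are closed and define a compact set, so a witness can be chosen measurably when one exists. The estimator chooses one and takes its $v_T$ as the next pilot, or takes $0$ if there is none. After the last round it returns the signs of the pilot.

\medskip\noindent\emph{Step 2: the true support carries a witness.}
Condition on the earlier rounds, and suppose that the pilot satisfies
\begin{equation}\label{pilot}
q(\tilde v):=\E\big[w\,\one\{|\tilde v\cdot z-h|>1\}\big]\le\mu .
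\end{equation}
We apply concentration bounds with failure probability $e^{-L}$, where $L=10\log(nN)$. Note that $L/n_0\lesssim\lambda^2$. By the matrix Chernoff bound \cite{Tr}, the inequality
\begin{equation}\label{cov}
\hE_t[z_Sz_S^\top]\preceq2D\,\mathrm{Id}
\end{equation}
fails with probability at most $|S|(e/4)^{n_0D/|S|}\le e^{-L}$.

Put $v_0=\theta$. For $i$ in batch $t$, define recursively
\begin{gather*}
u_i=\clip_1((v_t-\theta)\cdot z_i),\qquad\sigma_i=\one\{|h_i|\le B\}\,s_i(h_i)e^{-y_iu_i},\qquad\zeta_i=\Phi(\sigma_i,U_i),\\
g_t=\hE_t[\zeta z],\qquad v_{t+1}=v_t+\eta(g_t)_S .
\end{gather*}
We show that this is a witness with $S'=S$.

\emph{Condition (W1).} Condition on all the vectors $z_i$ of the round, and assume \eqref{cov}. By \eqref{sform}, $|\sigma_i|\le1/2$. By \eqref{odd}, the mean of $\sigma_i$ given the earlier batches is $-a_i\sinh u_i$, where
$$a_i=\kappa\one\{|h_i|\le B\}G_i(h_i)/\cosh h_i\in[0,\kappa]$$
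is now a constant. The density $(1+s\zeta)/2$ is affine in $s$. Hence, given the earlier batches, the $\zeta_i$ of batch $t$ are independent with densities $(1-a_i\sinh(u_i)\zeta)/2$. The law of $(v_t,g_t)_t$ is therefore unchanged if we use instead
$$\zeta_i=\Phi\big(-a_i\sinh u_i,\ \Psi(\xi_i)\big),$$
where the $\xi_i$ are independent standard Gaussians with distribution function $\Psi$.

In this representation $v_t-\theta$ and $g_t$ are odd functions of $\xi$, by \eqref{Phi} and induction. So they have mean zero. Also, $\zeta_i$ is $2$-Lipschitz in $\xi_i$, and it is nonincreasing and $1$-Lipschitz in $v_t\cdot z_i$. For fixed $\xi$, one update thus multiplies the difference of two iterates by $\mathrm{Id}-\eta\hE_t[b\,z_Sz_S^\top]$ for some $b_i\in[0,1]$. This matrix has norm at most $1$ by \eqref{cov}. It follows that $v_t$ is Lipschitz in $\xi$, for the Euclidean norms, with constant $2\eta t\sqrt{2D/n_0}$. Each coordinate of $g_t$ is then Lipschitz with constant $(2t+2)/\sqrt{n_0}$.

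Both constants are $O(n^{-1/2})$. Gaussian concentration and $\|z_S\|_2\le\sqrt{\bar d}$ now give
\begin{equation}\label{small}
\begin{gathered}
\|g_t\|_\infty\lesssim\lambda,\qquad\|v_t-\theta\|_\infty\lesssim\lambda,\qquad\max_i|(v_t-\theta)\cdot z_i|\lesssim\epsilon,\\
\p_z\big(|(v_T-\theta)\cdot z|>1/2\big)\le1/(4n).
\end{gathered}
\end{equation}
The second bound follows by summing the first. In the last one $z$ is a fresh vector, and we use the concentration bound for each fixed $z$ followed by Markov's inequality. Since $\lambda=\epsilon\beta$, this proves (W1) and $\sgn v_T=\sgn\theta$. It also shows that $v_t\cdot z_i=h_i+u_i$.

\emph{Condition (W2).} Let $\omega=e^{-2(yh)_+}$. For both values of $y$,
\begin{equation}\label{omega}
\p(y\mid z)\,\omega=(1-|\tanh h|)/2\in[w/4,\,w/2].
\end{equation}
If $y_i\delta\cdot z_i<0$, then $y_iu\le y_ih_i+1$ for all $u$ between $v_t\cdot z_i$ and $v\cdot z_i$. By \eqref{Phi} and \eqref{slope},
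$$V_t(v,v_t)\ge\tfrac17\kappa e^{-8}\,\hE_t(\delta\cdot W)_+^2,\qquad W=-y\sqrt\omega\,\one\{U\in[\tfrac14,\tfrac34]\}\,z .$$
By \eqref{omega}, $\E(\delta\cdot W)_+^2\ge|\delta|_F^2/8$. So Lemma \ref{L3} gives $|\delta|_F^2\le CB\,V_t(v,v_t)+O(\lambda^2)\|\delta\|_1^2$ for all $v$. By \eqref{nsp},
\begin{equation}\label{l1}
\|\delta\|_1\le2\|\delta_{S^c}\|_1+\sqrt{\bar d/c}\,|\delta|_F .
\end{equation}
Substitute this and use $\sqrt{\bar d}\lambda\lesssim\epsilon$. With $C_1=2\sqrt C$ we obtain
\begin{equation}\label{curv}
|\delta|_F\le K_0\sqrt{V_t(v,v_t)}+\tfrac\alpha2\sqrt{c/\bar d}\;\|\delta_{S^c}\|_1 .
\end{equation}
Inserting \eqref{curv} into \eqref{nsp} proves (W2).

\emph{Condition (W3).} We have $f_t=\hE_t[\nu z]$ with $|\nu_i|\le|\sigma_i-s_i(h_i+u_i)|$. Split $\nu=\nu'+\nu''$ according to whether $|h_i|\le B$ or $|h_i|>B$.

In the first case $|\nu_i|\le|\sigma_i|\,|1-G_i(h_i+u_i)/G_i(h_i)|$. This vanishes if $|\tilde v\cdot z_i-h_i|\le1$, because $h_i$ and $h_i+u_i$ then lie in the window. Otherwise it is $O(\epsilon\omega_i)$, by \eqref{psi}, \eqref{sform} and \eqref{small}. Lemma \ref{L2}, \eqref{pilot} and \eqref{omega} give
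$$\hE_t[\nu'^2/\omega]\lesssim\epsilon^2\,\hE_t[\omega\one\{|\tilde v\cdot z-h|>1\}]\lesssim\epsilon^2\mu .$$

In the second case $|\nu_i|\lesssim Y_i:=\psi(y_ih_i)\one\{|h_i|>B\}$. The event $yh<0$ has conditional probability at most $e^{-2|h|}$, and off this event $\psi(yh)\le e^{-|h|}$. Hence $\E e^Y\le1+5e^{-B}=1+5/n$. By Markov's inequality the sum of the $Y_i$ over a batch is at most $5+L$, so $\hE_t|\nu''|\lesssim\lambda^2$.

Since $\omega\le1$ and $\lambda\le\sqrt\mu$, these bounds and \eqref{cov} give
$$\|(f_t)_S\|_2\lesssim\epsilon\sqrt\mu+\sqrt{\bar d}\lambda^2\lesssim\epsilon\sqrt\mu .$$
Lemma \ref{L3}, applied to $\sqrt\omega z$ and $\pm\delta$, gives $\hE_t[\omega(\delta\cdot z)^2]\lesssim|\delta|_F^2+\lambda^2\|\delta\|_1^2$. By the Cauchy--Schwarz inequality,
$$|f_t\cdot\delta|\lesssim\epsilon\sqrt\mu\,(|\delta|_F+\lambda\|\delta\|_1)+\lambda^2\|\delta\|_1\lesssim\epsilon\sqrt\mu\,\big(|\delta|_F+\|\delta\|_1/\sqrt{\bar d}\big).$$
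Now \eqref{l1} and \eqref{curv} give (W3).

\medskip\noindent\emph{Step 3: every witness is close to the true one.}
This step is deterministic on the events of Step 2. Let $(S,v,g)$ be the witness just built, and let $(S',v',g')$ be any witness. Put
$$\delta_t=v_t'-v_t,\quad\gamma=g_t-g_t',\quad V=V_t(v_t,v_t'),\quad M=S\triangle S',\quad m=|M|\le2\bar d .$$
Add (W2) for the two witnesses, with $I=S\setminus S'$ and $I=S'\setminus S$ respectively. Together with (W1) this gives
$$m\beta/2\le\|(\delta_t)_M\|_1\le K_1\sqrt{mV},\qquad K_1=4K_0/(\alpha\sqrt c).$$
Consequently, using \eqref{curv} for the last inequality,
\begin{equation}\label{key}
\begin{gathered}
\beta\sqrt m\le2K_1\sqrt V,\qquad\beta\|(\delta_t)_M\|_1\le2K_1^2V,\\
\|(\delta_t)_M\|_1/\sqrt{\bar d}\le2K_1\sqrt V,\qquad\sqrt c\,\|\Pi\delta_t\|_2\le|\delta_t|_F\le5K_0\sqrt V .
\end{gathered}
\end{equation}

We follow the evolution of $\Pi\delta_t$. By (W1),
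$$\Pi\delta_{t+1}=\Pi\delta_t-\eta\gamma_S+\eta\,\Pi\big((g_t')_{S'\setminus S}-(g'_t)_{S\setminus S'}\big).$$
By Lemma \ref{L1} and \eqref{key}, the last term has norm $O(\sqrt\epsilon\beta\sqrt m)=O(\sqrt{\epsilon V})$. Next,
$$\gamma_S\cdot\Pi\delta_t=V+(f_t-f_t')\cdot\delta_t+(A\gamma_S-\gamma_{S^c})\cdot(\delta_t)_{S^c}=V+O\big(\sqrt\epsilon\,(V+\mu)\big),$$
by (W3), \eqref{key} and $\|A\gamma_S-\gamma_{S^c}\|_\infty\le4\sqrt\epsilon\beta$. Finally, use \eqref{cov} and (W3) on $S\cap S'$, and (W1) on $S\setminus S'$, to get
$$\|\gamma_S\|_2\le\sqrt{2DV}+2\sqrt{\epsilon\mu}+2\sqrt\epsilon\beta\sqrt m=\sqrt{2DV}+O\big(\sqrt{\epsilon(V+\mu)}\big).$$
Expanding the square and using $2D\eta=1$, we find
\begin{equation}\label{contr}
\begin{aligned}
\|\Pi\delta_{t+1}\|_2^2&\le\|\Pi\delta_t\|_2^2-\eta V+O\big(\sqrt\epsilon(V+\mu)\big)\\
&\le\|\Pi\delta_t\|_2^2-\eta V/2+O(\sqrt\epsilon\mu).
\end{aligned}
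\end{equation}
By \eqref{key}, $V\ge c\|\Pi\delta_t\|_2^2/(25K_0^2)$. Also $\|\Pi\delta_0\|_2\lesssim1$. The choice of $T$ therefore gives $\|\Pi\delta_T\|_2^2\lesssim n^{-2}+\sqrt\epsilon\mu\lesssim\sqrt\epsilon\mu$, where we used $n^{-2}\le\lambda^2\mu$. Then \eqref{contr} at $t=T$ gives $V\lesssim\sqrt\epsilon\mu$. By \eqref{key},
\begin{equation}\label{close}
|v_T'-v_T|_F^2+\beta^2\,|S\triangle S'|\lesssim\sqrt\epsilon\,\mu .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Condition \eqref{pilot} holds trivially in the first round. If it holds in some round, then \eqref{small} and \eqref{close} show that the new pilot satisfies
$$q(v_T')\le4|v_T'-v_T|_F^2+1/(4n)\le\mu/2 .$$
So it holds in the next round. In the last round $\mu=\epsilon^2\beta^2$, and \eqref{close} forces $S'=S$ and $\|v_T'-v_T\|_2<\beta/2$. Hence $\sgn v_T'=\sgn v_T=\sgn\theta$.

Each pair of a node and a batch contributes failure probability at most $20nNe^{-L}$. There are at most $2nN$ such pairs, so the total is below $1/N$. \qed

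\subsection{Iterated Logistic Regression: Proof of Theorem \ref{T2}}
We begin with the primal-dual witness argument of \cite{RWL,LMB}, but we apply incoherence to $F$ itself. Let $W=-\nabla\ell(\theta)$ and $\widehat F=\nabla^2\ell(\theta)$. By Hoeffding's inequality, with probability at least $1-N^{-2}$, all entries of $W$ and $\widehat F-F$ have size at most $10\lambda$ at all nodes. By hypothesis $d\mu/(c\alpha)$ is as small as we wish, so $\widehat F_{SS}\succeq\frac56c\,\mathrm{Id}$.

Let $\mathcal B$ be the set of $v=\theta+\Delta$ supported in $S$ with $\|\Delta\|_1\le1/4$. Since $\log\sech^2$ is $2$-Lipschitz, on $\mathcal B$ we have $\nabla^2\ell\succeq e^{-1/2}\widehat F$ and
\begin{equation}\label{taylor}
\nabla\ell(\theta+\Delta)=-W+\widehat F\Delta+\hE[\varrho z],\qquad|\varrho|\le2w(\Delta\cdot z)^2 .
\end{equation}
In particular $\ell$ is $c/2$-strongly convex on $\mathcal B$.

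Fix any $I\subseteq S$. On $\mathcal B$, the objective in \eqref{lasso} exceeds its value at $\theta$ by at least $\frac14\Delta^\top\widehat F\Delta-2\mu\|\Delta\|_1$. By convexity, its minimizer $v=\theta+\Delta$ over $\R^S$ has $\|\Delta\|_1\le16d\mu/c<1/4$ and $\Delta^\top\widehat F\Delta\le128d\mu^2/c$. So $\nabla\ell(v)=F\Delta+\xi$, where
$$\|\xi\|_\infty\le\tfrac54\cdot10\lambda+256d\mu^2/c\le\alpha\mu/4 .$$
It follows that $\nabla_{S^c}\ell(v)=A(\nabla_S\ell(v)-\xi_S)+\xi_{S^c}$ has sup norm at most $(1-\alpha/2)\mu$. Thus $v$ solves \eqref{lasso}, and every solution is supported in $S$ and hence equals $v$. By induction $I$ stays inside $S$, and the procedure stops within $d+1$ steps.

Next we bound the error of the solution $v^o$ for $I=S$. Put $\Delta^1=\widehat F_{SS}^{-1}W_S$ and $L=10\log N$. Given the $z_i$, and for a unit vector $a$, the variable $a\cdot\Delta^1$ is a sum of independent centered terms of size at most $4\sqrt d/(cn)$. Its variance is at most $2/(cn)$. By Bernstein's inequality its $L$-th moment is at most $(C\lambda/\sqrt c)^L$. The inequalities of Jensen and Markov then give, at all nodes and with probability at least $1-N^{-2}$,
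$$\|\Delta^1\|_\infty\le C\lambda/\sqrt c,\qquad\big(\hE(\Delta^1\cdot z)^4\big)^{1/2}\le Cd\lambda^2/c .$$
In particular $\theta+\Delta^1\in\mathcal B$. For $\zeta=\theta+\Delta^1-v^o$, \eqref{taylor} gives
$$\tfrac12\zeta^\top\widehat F\zeta\le\zeta\cdot\nabla\ell(\theta+\Delta^1)\le2(\zeta^\top\widehat F\zeta)^{1/2}\big(\hE(\Delta^1\cdot z)^4\big)^{1/2}.$$
Hence $\|\zeta\|_2\le Cd\lambda^2c^{-3/2}$. As $d\lambda\le c$, we get $\|v^o-\theta\|_\infty\le C\lambda/\sqrt c$.

At termination let $m=|S\setminus I|$. Strong convexity gives $\|\widehat\theta_r-v^o\|_2\le2\mu\sqrt m/c$. Since $\widehat\theta_r$ vanishes on $S\setminus I$, at least half of these $m$ coordinates have $|v^o_\be|\le3\mu/c$, and so $|\theta_\be|\le C\lambda/(c\alpha)$. Therefore $m\le2d_r'$, which proves the theorem. \qed

\subsection{The Optimal Level: Proof of Theorem \ref{T3}}
Let $L=10\log N$, and let $K$ change from line to line. In cases (a) and (b) we maintain centers $v_r^0$ and a radius $\rho$ with $\|v_r^0-\theta_r\|_1\le\rho$ for all $r$. We start from $v^0_r=0$ and $\rho=\rho_0$, and halve $\rho$ in epochs that use fresh samples, as in \cite{ANW}.

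\emph{Case (a).} Apply Lemma \ref{L4} with $\mu=\alpha\rho/(144\rho_0^2)$ and $m=\lceil(96/(\mu\alpha))^2L\rceil$. Put $\delta=\bar v-\theta$ and $q=\rho_0\sqrt{8R(\bar v)}$. By \eqref{nsp},
$$\|\bar v\|_1-\|\theta\|_1\ge\|\delta_{S^c}\|_1-\|\delta_S\|_1\ge\alpha\|\delta_{S^c}\|_1-q\ge\tfrac\alpha2\|\delta\|_1-\tfrac32q .$$
Also $\frac32\mu q\le R(\bar v)/4+18\mu^2\rho_0^2$. The lemma thus gives
$$\tfrac12\mu\alpha\|\delta\|_1\le12\rho\sqrt{L/m}+18\mu^2\rho_0^2\le\tfrac14\mu\alpha\rho .$$
So $\bar v$ is a center for the radius $\rho/2$. We stop when $\rho\le c^{-1/2}$, or when the next epoch would need more than $n/6$ samples. The epoch sizes at least double, so at most $n/3$ samples are used. Since $m\le Kd^2L/\rho^2$, the final radius is at most $K(1+d\lambda)$.

\emph{Case (b).} Apply Lemma \ref{L4} with $\mu=0$ and then Lemma \ref{L5}, each to $m=\lceil K'd^2L\rceil$ samples. For large $K'$ we have $\varepsilon=192\rho\sqrt{L/m}\le1/K_*$, and while $\rho\ge1$ every weight is estimated within $\rho/(4d)$. Set to zero all estimates of size at most $\rho/(4d)$. This gives centers for the radius $\rho/2$. After $\lceil\frac12\log_2d\rceil$ epochs, which use at most $n/3$ samples, we have $\rho\le c^{-1/2}$.

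In both cases, apply Lemma \ref{L4} once more with $\mu=0$ and $m=\lfloor n/3\rfloor$. This yields $\mathcal E_r(\bar v_r)\le K(\lambda+d\lambda^2)$, which is at most $1/K_*$ when $n/(d\log N)$ is large. Lemma \ref{L5} on the remaining samples gives \eqref{rate}.

\emph{The remaining case.} Here $n<Kd^2\log(2d)\log N$, so $\log n\le K\log N$. Let $\mathcal V$ be the set of $d$-sparse vectors with entries in $(dn)^{-1}\mathbb Z\cap[-c^{-1/2},c^{-1/2}]$. Then $\log|\mathcal V|\le Kd\log N$. Maximize the conditional likelihood of $m=\lfloor n/2\rfloor$ samples over $\mathcal V$.

Some element of $\mathcal V$ is within $1/n$ of $\theta$ in $\ell_1$, so the maximizer has likelihood ratio at least $e^{-2}$ against $\theta$. Two laws on $\{\pm1\}$ with means $a,a'$ have Hellinger affinity at most $1-(a-a')^2/8$. By Markov's inequality for the square root of the ratio, a fixed $v$ reaches $e^{-2}$ with probability at most $e^{1-m\mathcal E(v)/8}$. So the maximizer has $\mathcal E\le Kd\lambda^2$ with probability at least $1-e^{-L}$, and Lemma \ref{L5} again gives \eqref{rate}.

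In every case there are at most $N$ stages, and the total failure probability is at most $6N^3e^{-L}\le1/N$. \qed

\subsection{Lower Bounds: Proof of Theorem \ref{T4}}
In each part we compare the $n$-sample law of a null model with a mixture of alternatives, and show that the $\chi^2$ divergence is at most $1$. The total variation distance is then at most $1/2$. So every test errs with probability at least $1/4$ under the null or under some alternative.

\emph{Part (a).} The null has no hyperedges. The alternative has one uniformly chosen hyperedge $\be$ of weight $\beta$. At nodes of $\be$ we have $F=\sech^2(\beta)\,\mathrm{Id}$, and at every node each row of $\E zz^\top$ has at most one nonzero entry off the diagonal. So these models lie in $\mathcal M_1$. Recovery at level $\beta$ tells them apart, while
$$\chi^2=\big((1+\tanh^2\beta)^n-1\big)\big/\tbinom pk\le1 .$$

\emph{Part (b).} By (a), it suffices to treat $d\ge2$ and a level of order $\min\{1,d\lambda^2\}$. As in the Gaussian construction of \cite{RSZZ}, we cancel one interaction by many weak ones at unknown places.

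Take $\lfloor p/k\rfloor$ disjoint $k$-sets $\be_0,\be_1,\dots$. Split $\be_i$ into two \emph{blocks} of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, and let $A_i$ and $B_i$ be the products of the spins in these blocks. Let $\gamma\le1/4$ be a small positive constant depending on $k$, and put
$$s=d-1,\qquad a^2=\min\Big\{\frac{\log p}{54n},\frac{\gamma^2}d\Big\},\qquad\vartheta=s\tanh^{-1}(\tanh^2a\,\tanh\gamma).$$
Form $s$ disjoint groups of $M\ge p/(2kd)$ indices $i\ge1$. Let $I$ contain one uniform index from each group. The null $\p_0$ and the alternative $\p_I$ have Hamiltonians
$$H_0=\gamma\sum_{i\ge1}A_iB_i,\qquad H_I=H_0+a\sum_{i\in I}(B_0A_i+A_0B_i)-\vartheta A_0B_0 .$$
Both are $k$-tensor models of degree at most $d$. The set $\be_0$ is a hyperedge only under $\p_I$, and $\vartheta\ge\gamma da^2/4\ge\kappa_k\min\{1,d\lambda^2\}$.

\emph{The divergence.} We have $\Lambda_I:=d\p_I/d\p_0=\prod_{i\in I}\varphi_i$, where
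$$\varphi_i=\frac{(1+B_0A_i\tanh a)(1+A_0B_i\tanh a)}{1+A_0B_0\tanh^2a\,\tanh\gamma}.$$
Indeed, this product is proportional to $e^{H_I-H_0}$, and under $\p_0$ the $\varphi_i$ are independent with mean one given $(A_0,B_0)$. Since $|\varphi_i-1|\le3a$, we get $\E_0\Lambda_I\Lambda_{I'}\le e^{9a^2|I\cap I'|}$. For large $p$,
$$1+\chi^2\le\big(1+e^{9na^2}/M\big)^s\le\exp(2kp^{-1/6})\le2 .$$

\emph{The dependency condition.} Under $\p_0$, two distinct coordinates of $z$ are correlated only if the symmetric difference of their $(k-1)$-sets is some $\be_i$. Each of the two sets then contains half of $\be_i$, which for a given set happens for at most one $i$. So $\E_0zz^\top$ is within $\gamma$ of the identity in operator norm.

We use hypercontractivity \cite[Chapter 10]{OD}: if $f$ is a sum of functions of at most $k$ among some independent variables, whose atoms all have mass at least $b$, then $\E f^4\le(9/b)^k(\E f^2)^2$. Apply this to the vectors $X_{\be_i}$ and the leftover spins, with $b=2^{-k-1}$. It gives $\E_0(v\cdot z)^4\le C_k^2$ for unit vectors $v$, where $C_k$ depends only on $k$.

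In $L^2(\p_0)$ we have $\|\Lambda_I-1\|\le4\gamma$. Also $\|1-w\|\le\|h\|\le2\gamma$, because $\|\theta_r\|_2^2\le2\gamma^2$. By the Cauchy--Schwarz inequality, under each of our models both $F$ and $\E zz^\top$ are within $(1+6C_k)\gamma$ of the identity. For small $\gamma$ this gives Assumption \ref{A1}. It also gives Assumption \ref{A2} at all nodes of degree at most $2$.

\emph{Incoherence at the nodes of $\be_0$.} Let $r$ lie in the block of $A_0$; the other block is treated in the same way. Then $w$ is an even function of $(B_j)_{j\in I\cup\{0\}}$. The row of $F_{S^cS}$ indexed by a non-edge $\be\ni r$ has entries $\E[wX^\be A_0B_j]$, $j\in I\cup\{0\}$.

Given the block products, the spins are uniform subject to those products. So the row vanishes unless $\be$ is a union of blocks. Changing the signs of all block products preserves the law, so the number of blocks must be even. It must then be two, since $4\lfloor k/2\rfloor>k$. If the second block belongs to $\be_i$ with $i\notin I\cup\{0\}$, the row vanishes by independence.

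The only remaining case is $X^\be=A_0A_i$ with $i\in I$. Given the other products, $A_i$ has mean $\tanh(\gamma B_i+aB_0)=b_1B_i+b_2B_0$. So the corresponding row of $F_{S^cS}F_{SS}^{-1}$ has entries $b_1$, $b_2$ and zeros. Its $\ell_1$ norm is $\tanh(\gamma+a)\le1/2$. \qed

\section{Discussion}\label{dis}
Under the conditions of \cite{LMB}, exact recovery takes $\beta^{-2}\log N$ samples up to a power of $\log n$, uniformly in $k$ and $d$. For fixed $k$ and $d\le p^{1/3}$, the best level of recovery is of order $\lambda+d\lambda^2$.

Several questions remain. We have not optimized $C_0$. If $C_{\min}$, rather than $c$, is held fixed as $k$ grows, Theorem \ref{T1} therefore carries an unspecified power of $k!$, and it is Theorem \ref{T2} that improves the power in \cite{LMB}. We do not know whether the sample size of Theorem \ref{T1} can be attained in polynomial time; Theorem \ref{T2} attains it when $\beta=O(1/d)$. Finally, the constant in Theorem \ref{T3} is doubly exponential in $k$, so the best level for growing $k$ is open.

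\appendix

\section{Proofs of Lemmas \ref{L1} and \ref{L2}}
We have $c\|\theta\|_2^2\le\E[h^2\sech^2h]\le1$. The vector $\Pi\delta=F_{SS}^{-1}(F\delta)_S$ is the $F$-orthogonal projection of $\delta$ onto $\R^S$. Hence $\sqrt c\|\Pi\delta\|_2\le|\Pi\delta|_F\le|\delta|_F\le\sqrt D\|\delta\|_2$. Inequality \eqref{nsp} follows from $\delta_S=\Pi\delta-A^\top\delta_{S^c}$ and $\|A^\top\delta_{S^c}\|_1\le(1-\alpha)\|\delta_{S^c}\|_1$.

For Lemma \ref{L2}, take $M=1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum(Y_i-2\bar Y_i)$ and $\exp\sum(\bar Y_i/2-Y_i)$ have mean at most one, and Markov's inequality applies. \qed

\section{Proof of Lemma \ref{L3}}
Assume $\|\delta\|_1=1$. For $1\le l\le\lceil\log_2m\rceil$, put $\tau=2^{-l}$ and $Q=\lceil32\tau^{-2}\log4m\rceil$. Let $\delta'$ be the average of $Q$ independent signed basis vectors, each with mean $\delta$. For fixed $W$, Hoeffding's inequality shows that $|(\delta'-\delta)\cdot W|>\tau/4$ with probability at most $1/(2m)$. So for some value of $\delta'$ this event has mass at most $1/m$ under both $\p$ and the empirical law $\widehat\p$.

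There are at most $(2N)^Q$ possible vectors $\delta'$. Apply Lemma \ref{L2}, with $4QL$ in place of $L$, to each event $\{\delta'\cdot W>3\tau/4\}$. The failure probabilities over all $l$ and $\delta'$ sum to at most $e^{-L}$. Outside these failures, for all $\delta$ and $l$,
$$\p(\delta\cdot W>\tau)\le2\,\widehat\p(\delta\cdot W>\tau/2)+11QL/m,$$
and the same holds with $\p$ and $\widehat\p$ exchanged. Multiply by $4\tau^2$ and sum over $l$. The lemma follows, since for $x\le1$ we have $x_+^2\le m^{-2}+\sum_l4\tau^2\one\{x>\tau\}$ and $\sum_l\tau^2\one\{x>\tau/2\}\le6x_+^2$. \qed

\section{Proof of Lemma \ref{L4}}
Let $\varphi$ be a primitive of $-\psi$, and put $R(v)=\E[\varphi(y\,v\cdot z)-\varphi(yh)]$. This function is convex. By \eqref{odd}, the function $u\mapsto\E[\varphi(yu)\mid z]$ has derivative $G(u)\cosh u\,(\tanh u-\tanh h)$, and $G(u)\cosh u\ge\frac12\ge\frac12\sech^2u$. By \eqref{psi}, its second derivative is at least $\min_y\p(y\mid z)\ge w/4$. Integrating from $h$ to $v\cdot z$ gives the two lower bounds on $R$.

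Put $\eta=\sqrt{L/m}$, so that $\rho_0\eta\le1/3$. With $Z_i=y_iz_i$, define
$$b_i=\eta\sum_{j<i}g_j,\qquad v_i=v^0+\rho\,\frac{\sinh b_i}{\|\cosh b_i\|_1},\qquad g_i=\psi(v_i\cdot Z_i)Z_i-\mu\sgn v_i,$$
where functions act coordinatewise. Let $\bar v$ be the average of $v_1,\dots,v_m$. By Hoeffding's lemma, $\log\|\cosh b_i\|_1$ increases in step $i$ by at most $\eta g_i\cdot(v_i-v^0)/\rho+\eta^2\|g_i\|_\infty^2/2$. It starts at $\log N$ and ends at no less than $\|b_{m+1}\|_\infty-\log2$. Hence
$$\sum g_i\cdot(\theta-v_i)\le\rho L/\eta+\tfrac12\rho\eta\sum\|g_i\|_\infty^2 .$$

Let $\xi_i=\psi(\theta\cdot Z_i)$, $x_i=(v_i-\theta)\cdot Z_i$ and $Y_i=(\xi_i-\psi(v_i\cdot Z_i))x_i\in[0,4\rho^2]$. Then
$$g_i\cdot(\theta-v_i)\ge Y_i-\xi_ix_i+\mu(\|v_i\|_1-\|\theta\|_1),\qquad\|g_i\|_\infty^2\le3(\xi_i^2+Y_i+1).$$
Therefore
$$\tfrac12\sum Y_i+\mu\sum(\|v_i\|_1-\|\theta\|_1)\le\rho\sqrt{mL}+\tfrac32\rho\eta\sum(\xi_i^2+1)+\sum\xi_ix_i .$$
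Here $0\le\xi_i\le2\rho_0$ and $\E[\xi_i^2\mid z_i]=G(h_i)^2\le1$, so Lemma \ref{L2} gives $\sum\xi_i^2\le3m$. The $\xi_ix_i$ are martingale differences of size at most $4\rho\rho_0$, with conditional variances at most $4\rho^2$. Freedman's inequality \cite{Fr} bounds their sum by $\sqrt{8\rho^2mL}+\frac83\rho\rho_0L\le4\rho\sqrt{mL}$, except with probability $e^{-L}$.

Finally, $\bar Y_i=\nabla R(v_i)\cdot(v_i-\theta)\ge R(v_i)$. By Lemma \ref{L2}, $\frac14\sum R(v_i)\le\frac12\sum Y_i+2\rho^2L$, and $2\rho^2L\le\rho\sqrt{mL}$. Combine these bounds, divide by $m$ and use convexity. \qed

\section{Proof of Lemma \ref{L5}}
Fix $\be$, and write a sample as $(s,u)$ with $s=X_\be$ and $u=X_{\be^c}$. Let $\pi_u$ be the law of $s$ given $u$. For a positive law $\pi$ on $\{\pm1\}^\be$, put $\Theta(\pi)=2^{-k}\sum_ss^\be\log\pi(s)$. Then $\Theta(\pi_u)=\theta_\be$ for every $u$.

Expand the Hamiltonian as $\sum_{I\subseteq\be}s^If_I(u)$. For $I\ne\emptyset$, the hyperedges contributing to $f_I$ share a node. So $\E f_I^2$ is at most $D$ times the sum of their squared weights. By Lemma \ref{L1}, $\E\sum_{I\ne\emptyset}|f_I|\le\sqrt{k2^kD/c}$. Hence, with probability at least $1/2$,
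\begin{equation}\label{nondeg}
\min_s\pi_u(s)\ge2b,\qquad b:=2^{-k-1}\exp\big(-4\sqrt{k2^kD/c}\big).
\end{equation}

Fix a spanning tree of the cube $\{\pm1\}^\be$. Let $\tilde\pi_u$ be the law such that $\tilde\pi_u(s)/\tilde\pi_u(s')=e^{2v_r\cdot z_r(s,u)}$ on each tree edge $\{s,s'\}$ with $s_r=1=-s_r'$. Put $\chi(u)=\one\{\min_s\tilde\pi_u(s)\ge b\}$, and define
$$\widehat\theta_\be=\frac{\hE\big[\chi(u)\big(\Theta(\tilde\pi_u)+2^{-k}s^\be/\tilde\pi_u(s)\big)\big]}{\hE\chi(u)},\qquad 0/0:=0 .$$

Let $\Delta_r=|\tanh(v_r\cdot z_r)-\tanh h_r|$ and $\Gamma(u)=\sum_{r\in\be}\E[\Delta_r\mid u]$. Then $\E\Gamma^2\le k^2\varepsilon$. On a tree edge in direction $r$,
$$|\pi_u(s)\tilde\pi_u(s')-\pi_u(s')\tilde\pi_u(s)|\le(\pi_u(s)+\pi_u(s'))\,\Delta_r(s,u),$$
and the right sides sum to at most $\Gamma(u)$. Each of the ratios $\pi_u/\tilde\pi_u$ and $\tilde\pi_u/\pi_u$ has a weighted mean equal to one. Summing along paths in the tree therefore gives
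$$\Big\|\frac{\pi_u}{\tilde\pi_u}-1\Big\|_\infty\le\frac{\Gamma}{(\min\tilde\pi_u)^2},\qquad\Big\|\frac{\tilde\pi_u}{\pi_u}-1\Big\|_\infty\le\frac{\Gamma}{(\min\pi_u)^2}.$$
By the second bound, $\chi=1$ whenever \eqref{nondeg} holds and $\Gamma\le2b^2$. So $\E\chi\ge1/4$ if $\varepsilon\le b^4/k^2$. Then $\hE\chi\ge1/8$, except with probability $e^{-m/32}\le e^{-L}$.

Let $Y=\chi(u)\big(\Theta(\tilde\pi_u)-\theta_\be+2^{-k}s^\be/\tilde\pi_u(s)\big)$, so that $\widehat\theta_\be-\theta_\be=\hE Y/\hE\chi$. We have $|Y|\le2\log(1/b)+1/(4b)\le1/b$. With $\varrho=\pi_u/\tilde\pi_u$,
$$\E[Y\mid u]=\chi(u)\,2^{-k}\sum_ss^\be\big(\varrho(s)-1-\log\varrho(s)\big).$$
If $\Gamma\le b^2/2$, this has size at most $\Gamma^2/b^4$. Otherwise it has size at most $1/b\le4\Gamma^2/b^5$. Thus $|\E Y|\le4k^2\varepsilon/b^5$. By Hoeffding's inequality, $|\hE Y-\E Y|\le b^{-1}\sqrt{2L/m}$ except with probability $2e^{-L}$. The lemma follows with $K_*=32k^2/b^5$. \qed

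\end{document}
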